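# Joint Adaptivity Accelerates Federated Optimization When Every Client Has Its Own Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems often use adaptive optimizers on both the server and the clients. We prove that this combination gives a quadratic saving in communication rounds. Suppose each client's objective has condition number $\kappa$ after its own unknown diagonal rescaling, with no similarity between clients. We introduce FedBid, a jointly adaptive algorithm that minimizes the average objective in $\widetilde O(\sqrt\kappa)$ rounds. Up to logarithms, this matches an accelerated method that is told all the rescalings. Each message is one vector, and each client evaluates $\widetilde O(\kappa)$ gradients per round. The dimension, the number of clients, the accuracy and the disagreement between rescalings enter only through logarithms. In contrast, every method that is adaptive only on the server needs $\Omega(\kappa\log(1/\varepsilon))$ rounds in high dimension, for any fixed number of local steps. FedBid couples server-side AdaGrad with a coordinatewise auction among the clients, and its analysis rests on a maximal inequality.

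## 1 Introduction

In federated learning, a server trains one model on data held by many clients, and communication rounds are the main cost. Adaptive optimizers can be placed on the server [2], on the clients [3], or on both. The case for local adaptivity is that different clients may see the same feature at very different scales.

Lee, Sharma, Zaheer and Li [1] report that joint adaptivity outperforms server-only adaptivity, even when no preconditioner is transmitted. Their stated convergence rate, however, is the one already known for server-only methods. Wang et al. [3] asked whether faster local convergence saves rounds. They found experimental gains, but also showed that client-specific preconditioners bias the solution. These works leave a basic question:

> If every client is well conditioned in its own coordinates, can joint adaptivity exploit this as well as a method that knows those coordinates? Could the server do so alone?

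In this work, we answer the first question positively and the second negatively, for smooth strongly convex objectives. Our contributions are as follows.

- We propose FedBid, in which the server's AdaGrad step sizes have numerators determined by the clients. The server's second moments and the clients' preconditioners are never transmitted (Section 3).
- We prove that FedBid needs $\widetilde O(\sqrt\kappa)$ rounds under **unknown, client-specific** geometries (Theorem 4.1). This is our main result. It applies even when there is no single norm in which all clients are well conditioned.
- We prove that server-only adaptivity needs $\Omega(\kappa\log(1/\varepsilon))$ rounds, even with an arbitrary randomized server and many local steps (Theorem 4.3).

## 2 Related Work

**Adaptive Federated Optimization.** FedAdam and FedAdaGrad [2] precondition on the server, while MIME [4] sends optimizer statistics to the clients. The methods of [1, 3] restart local preconditioners, and FedPAC [5] synchronizes them. To our knowledge, none of their analyses attains the accelerated rate of an unknown preconditioner. In a known Euclidean geometry, $\widetilde O(\sqrt\kappa)$ rounds are attained by Nesterov's method and by ProxSkip [6]. This rate is optimal in the model of Arjevani and Shamir [7].

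**Local Objectives as Preconditioners.** DANE [8], GIANT [9] and SPAG [10] precondition with local objectives, an idea we also use. Their benefit relies on similarity between clients. For example, local Hessians $I$ and $\operatorname{diag}(1,\rho)$ have $\kappa=1$ in our sense. Yet preconditioning with the average of their inverses leaves condition number $(1+\rho)^2/(4\rho)$.

**Learning Diagonal Preconditioners.** Near-optimal diagonal scalings can be computed for quadratics [11]. For general objectives, multidimensional backtracking [12] takes $O(\sqrt d\,\kappa\log(1/\varepsilon))$ accepted steps. Online scaling [13] and a recent accelerated method [14] compete with the best scaling after an additive learning cost. These are server-only methods in our model, so Theorem 4.3 applies to them. Accelerated AdaGrad [15] needs a box containing the solution, and its rate depends on the shape of that box.

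**Techniques.** Our server combines AdaGrad [16], optimistic updates [17] and anytime averaging [18, 19]. Using a running maximum of displacements as a step-size numerator follows DoG [20]. Ascending prices are a classical device [21]. We also use the dyadic argument of Rademacher and Menshov, and randomized diagonal estimation [22]. The lower bound builds on Nesterov's chain and the flattened links of Woodworth and Srebro [23]. The main new ingredient is an auction whose prices are provably small in a norm that no participant knows.

## 3 FedBid: Joint Server- and Client-Side Adaptivity

We minimize $f=\frac1N\sum_{i=1}^N F_i$ over $\mathbb R^d$, starting from $x_{\rm init}$. Write
$$B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad \|x\|_D^2=x^\top Dx.$$
Operations on vectors are coordinatewise. Client $i$ has curvature between $D_i$ and $\kappa D_i$, for an unknown diagonal matrix $I\preceq D_i\preceq\rho I$.

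**Why Not Estimate and Transmit $D_i$?** For non-quadratic losses, $D_i$ cannot be estimated. Let $e,e'$ be unit vectors with random signs, supported on complementary random halves of the coordinates. With $\beta$ a small multiple of $\kappa^{-2}$, consider
$$F(x)=\tfrac12\|x\|^2+\tfrac\kappa2(\langle e,x\rangle-\beta\|x\|)_+^2-\tfrac{1-1/\kappa}2(\langle e',x\rangle-\beta\|x\|)_+^2 .$$
Weighting the two halves by $1$ and $1/\kappa$ gives condition number $O(\kappa)$. But a query sees only $\frac12\|x\|^2$, except with probability $2\exp(-\beta^2d/4)$. By symmetry, a scaling chosen independently of the halves leaves condition number $\Omega(\kappa^2)$ with probability at least $1/2$. FedBid therefore learns only the scales needed along its trajectory.

**Server-Side Adaptivity.** The server runs optimistic AdaGrad in a box around an anchor point $a$. Its step size is $2r/h$, where $h$ is a second-moment statistic and $2r$ gives the half-widths of the box. We call the part of a gradient step removed by projection the *overflow*, and we call $r$ the *price*.

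**Client-Side Adaptivity.** The overflow is offered to the clients. On each coordinate, a client either absorbs its share or exhibits a displacement at least as large as the price. A price doubles only after every client has exhibited such a displacement.

Let $\psi_i(v)=B_{F_i}(a+v,a)$. Client $i$ stores the total $\theta_i$ it has absorbed, a displacement $v_i$, and the running maximum $m_i$ of $|v_i|$. Given an offer $q_i$, it approximately solves
$$\min_v\ \psi_i(v)-\langle\theta_i,v\rangle+\sum_j\big(r_j|q_{ij}|-q_{ij}v_j\big)_+ .\tag{1}$$
Precisely, it computes a new $v_i$ and acceptance fractions $s_i\in[0,1]^d$ with
$$s_{ij}=\begin{cases}1&\text{if }q_{ij}v_{ij}<r_j|q_{ij}|,\\0&\text{if }q_{ij}v_{ij}>r_j|q_{ij}|,\end{cases}\qquad\|\nabla\psi_i(v_i)-\theta_i-s_iq_i\|_{D_i^{-1}}\le\tau.\tag{2}$$
Lemmas A.1 and A.2 achieve (2) without knowing $D_i$, using a coarse diagonal preconditioner built from the client's own gradients.

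**Parameters.** One round computes $G=\|\nabla f(x_{\rm init})\|_2$, which we may assume is positive. For a large absolute constant $C$, set
$$L=\Big\lceil C\log_2\frac{2dN\kappa\rho}{\varepsilon}\Big\rceil,\quad \tau=2^{-L/2}G,\quad \alpha=\frac1{40L\sqrt\kappa},\quad T=2\lceil 8/\alpha\rceil,\quad A_t=1+\alpha t.$$

**Algorithm 1 (FedBid).** Set $a=x_{\rm init}$. Repeat the following epoch $L$ times and return $a$.

1. Set $x_0=a$, $g_{-1}=g_0=\nabla f(a)$, $\sigma_0=0$ and $r=h_0=\tau\mathbf 1$. Each client resets $\theta_i=v_i=m_i=0$.
2. For $t=1,\dots,T$:
   - Set $h_t=\sqrt{h_{t-1}^2+\alpha^2(g_{t-1}-g_{t-2})^2}$ and $z_t=-\alpha(2g_{t-1}-g_{t-2})$.
   - Set $\sigma_t=\operatorname{clip}_{[-1,1]}(\sigma_{t-1}+z_t/h_t)$ and $o_t=z_t-h_t(\sigma_t-\sigma_{t-1})$.
   - Run Algorithm 2 on $o_t$, and let $r_t$ be the resulting price.
   - Set $w_t=2r_t\sigma_t$ and $x_t=\big(A_{t-1}x_{t-1}+\alpha(a+w_t)\big)/A_t$. Collect $g_t=\nabla f(x_t)$.
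3. Replace $a$ by $x_t$, with $t$ uniform on $\{T/2+1,\dots,T\}$.

**Algorithm 2 (Auction of $o$).** Repeat the following step, which takes two rounds, $L^2$ times.

1. Broadcast $r$. Client $i$ is *active* on coordinate $j$ if $m_{ij}<r_j$. Averaging these indicators gives the active fraction $p_j$.
2. Broadcast $q$, where $q_j=o_j/p_j$ if $p_j>0$ and $q_j=0$ otherwise.
3. Client $i$ forms $q_i$ by zeroing $q$ on its inactive coordinates and computes (2). It sends $c_i=s_iq_i$, then sets $\theta_i\leftarrow\theta_i+c_i$ and $m_i\leftarrow\max(m_i,|v_i|)$.
4. The server sets $o\leftarrow o-\frac1N\sum_ic_i$ and doubles $r_j$ wherever $p_j=0$.

## 4 Convergence Analyses

We assume full-batch gradients, full participation and exact arithmetic. The algorithm knows $\kappa$ and $\rho$.

**Assumption 1 (Client-Specific Geometry).** Each $F_i$ is differentiable, and there is a diagonal matrix $D_i$ such that for all $x,y$,
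$$\tfrac12\|x-y\|_{D_i}^2\le B_{F_i}(x,y)\le\tfrac\kappa2\|x-y\|_{D_i}^2.$$

**Assumption 2 (Finite Range).** $I\preceq D_i\preceq\rho I$ for every $i$.

Nothing else relates the clients' gradients, Hessians or minimizers. Let $x^*$ minimize $f$, and write $f^*=f(x^*)$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, the output $\hat x$ of FedBid satisfies*
$$f(\hat x)-f^*\le\varepsilon\,\big(f(x_{\rm init})-f^*\big)$$
*with probability at least $1-\varepsilon$. The number of rounds is*
$$O\Big(\sqrt\kappa\,\log^4\frac{2dN\kappa\rho}{\varepsilon}\Big).$$
*In each round, the server broadcasts one vector in $\mathbb R^d$ and receives the average of one vector per client. Each client evaluates $O(\kappa L^2)$ gradients per round.*

The proof is in Appendix A. We next define the class of methods with which we compare.

**Definition 4.2.** A method is *server-only adaptive* with budget $(K,J)$ if each round has the following form. The server issues up to $J$ jobs, as an arbitrary randomized function of all past observations. A job consists of a client and at most $K$ vectors. The client evaluates its objective and gradient at $K$ points, and reports everything. Each point lies in the span of the supplied vectors and the job's earlier gradients, with arbitrary adaptive coefficients. The server's final output is unrestricted.

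This includes full-batch FedAvg, FedAdam and FedAdaGrad, as well as control variates, local momentum and local line searches. It excludes clients that rescale individual coordinates.

**Theorem 4.3.** *There are absolute constants $c,\kappa_0,\varepsilon_0>0$ with the following property. For $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $N,K,J\ge1$, there are $d,\rho\le\operatorname{poly}(\kappa,K,1/\varepsilon,\log 2J)$ such that every server-only adaptive method with budget $(K,J)$ and at most $c\kappa\log(1/\varepsilon)$ rounds has*
$$\Pr\big[f(\hat x)-f^*>\varepsilon(f(0)-f^*)\big]\ge3/4$$
*on some instance satisfying Assumptions 1 and 2.*

The proof is in Appendix B.

**Corollary 4.4.** *Take $\varepsilon=\varepsilon_0$, $K=\lceil\kappa^2\rceil$, $N\le J\le\operatorname{poly}(\kappa)$, and $d,\rho$ as in Theorem 4.3. For large $\kappa$, server-only adaptivity requires $\Omega(\kappa)$ rounds, and $O(\kappa\log^2\kappa)$ rounds suffice. FedBid needs $O(\sqrt\kappa\log^4\kappa)$ rounds within the same local budget.*

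*Proof.* Here $L=O(\log\kappa)$. For the server-only upper bound, apply Lemma A.1 to $f$. Then run accelerated gradient descent, whose condition number is at most $8\kappa^2$. The remaining claims are the two theorems. ∎

**Discussion of the Bounds.** The objective $f$ has condition number $\kappa$ in the metric $D=\frac1N\sum_iD_i$. A server that knew $D$ would therefore need $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, and Theorem 4.1 matches this up to logarithms. FedBid has no error floor. The clients' preconditioners influence only the prices, while the server always works with true gradients of $f$.

## 5 Conclusion and Future Work

Joint adaptivity recovers the accelerated rate when every client has a different unknown diagonal geometry, and server-only adaptivity cannot. The result concerns strongly convex objectives and full participation. Unlike the stateless clients of [1], our clients keep $O(d)$ numbers between rounds, and we report no experiments. It remains open whether the same rate is possible with stateless or sampled clients, or with stochastic gradients.

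## References

[1] S. H. Lee, S. Sharma, M. Zaheer, T. Li. Efficient adaptive federated optimization. arXiv:2410.18117.

[2] S. Reddi et al. Adaptive federated optimization. ICLR 2021.

[3] J. Wang et al. Local adaptivity in federated learning: convergence and consistency. arXiv:2106.02305.

[4] S. P. Karimireddy et al. Mime: mimicking centralized stochastic algorithms in federated learning. 2020.

[5] J. Liu et al. Taming preconditioner drift. arXiv:2602.19271.

[6] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip. ICML 2022.

[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[8] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

[9] S. Wang, F. Roosta, P. Xu, M. Mahoney. GIANT. NeurIPS 2018.

[10] H. Hendrikx et al. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726.

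[11] A. Jambulapati et al. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.

[12] F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.

[13] W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. 2024.

[14] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.

[15] A. Ene, H. Nguyen, A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. arXiv:2007.08840.

[16] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR 2011.

[17] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT 2013.

[18] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML 2019.

[19] P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML 2020.

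[20] M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend. ICML 2023.

[21] D. Bertsekas. The auction algorithm. Annals of Operations Research, 1988.

[22] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. Applied Numerical Mathematics, 2007.

[23] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[24] Y. Nesterov. Gradient methods for minimizing composite functions. Mathematical Programming, 2013.

## Appendix A. Detailed Proofs

We prove six lemmas and then Theorem 4.1. Inequalities involving $L$ hold once $C$ is large enough.

### A.1 The Local Optimizer

**Lemma A.1.** *With $O(\kappa L^2)$ gradients, client $i$ can compute a diagonal $Q$ with $Q/(8\kappa)\preceq D_i\preceq Q$, except with probability $dL2^{-L}$.*

*Proof.* Start from $Q=\rho I$ and maintain $D_i\preceq Q$. Let $Y(\xi)=Q^{-1/2}\nabla F_i(Q^{-1/2}\xi)$. Almost everywhere, its Jacobian $H$ satisfies
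$$D_iQ^{-1}\preceq H\preceq\kappa D_iQ^{-1}\preceq\kappa I.$$

For independent standard Gaussian vectors $\xi,\xi'$, put $U=Y_j(\xi)-Y_j(\xi')$. Gaussian integration by parts gives
$$\mathbb E[\xi_jU]=\gamma_j:=\mathbb EH_{jj}\in[D_{ij}/Q_j,\ \kappa D_{ij}/Q_j].$$
The Gaussian Poincaré inequality gives $\mathbb EU^2\le2\mathbb E(H^2)_{jj}\le2\kappa\gamma_j$. Also $\mathbb E[\xi_j^2U^2]=\mathbb EU^2+2\mathbb E[\xi_jUH_{jj}]$. By Young's inequality,
$$\mathbb E[\xi_j^2U^2]\le2\mathbb EU^2+4\mathbb EH_{jj}^2\le8\kappa\gamma_j.$$
So a median of $O(L)$ means of $O(\kappa)$ samples gives $|\hat\gamma_j-\gamma_j|\le\sqrt{\gamma_j}/4$ for all $j$, except with probability $d2^{-L}$.

Halve $Q_j$ whenever $\hat\gamma_j<1/4$. In that case $\gamma_j\le1/2$, so $D_i\preceq Q$ is preserved. Otherwise $\gamma_j\ge1/8$, so $Q_j\le8\kappa D_{ij}$ from then on. Repeat this for $\lceil\log_2\rho\rceil+1\le L$ stages. Since $Q\succeq I$, the second case occurs for every $j$. ∎

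Each client does this once. We condition on success.

**Lemma A.2.** *If $\|\nabla\psi_i(v_i)-\theta_i\|_{D_i^{-1}}\le\tau$ before an auction step and $\|q_i\|_2\le2^L\tau$, then $O(\kappa L)$ gradients suffice for (2).*

*Proof.* Objective (1) is 1-strongly convex in $\|\cdot\|_{D_i}$. At the old $v_i$, it has a subgradient of dual norm at most $(1+2^L)\tau$. Its gap there is thus at most $2\cdot4^L\tau^2$.

In $\|\cdot\|_Q$, the smooth part is $\kappa$-smooth and $1/(8\kappa)$-strongly convex, and the other part is separable. Accelerated proximal gradient [24] halves the gap in a number of steps proportional to the square root of the condition number. So $O(\kappa L)$ steps reach a point $v$ with gap at most $\tau^2/(64\kappa^2)$.

Take one more proximal gradient step, to $v^+$. It decreases the objective by at least $\frac\kappa2\|v^+-v\|_Q^2$. It also produces an exact subgradient of (1) at $v^+$:
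$$\zeta=\nabla\psi_i(v^+)-\nabla\psi_i(v)-\kappa Q(v^+-v).$$
Thus $\|\zeta\|_{D_i^{-1}}^2\le8\kappa\cdot4\kappa^2\|v^+-v\|_Q^2\le\tau^2$. Every subgradient of (1) has the form $\nabla\psi_i(v^+)-\theta_i-s_iq_i$ with $s_i$ as in (2). ∎

### A.2 The Auction

Fix an epoch. Let $D=\frac1N\sum_iD_i$, and write $\|\cdot\|=\|\cdot\|_D$ and $\|\cdot\|_*=\|\cdot\|_{D^{-1}}$. Put
$$u=x^*-a,\qquad E=B_f(x^*,a),\qquad P_t=\sum_{s\le t}\langle|o_s|,r_s\rangle,\qquad n=TL^2<2^L.$$
Here $P_t$ is the value of the overflow at the final prices of each auction, and $n$ is the number of auction steps in an epoch.

The next lemma is the core of the proof. It shows that $P_t$ controls both what the clients have absorbed and the size of the box in the unknown norm.

**Lemma A.3.** *Suppose (2) holds throughout the first $t$ auctions. Then, after auction $t$,*
$$\frac1N\sum_i\langle\theta_i,u\rangle\le E+P_t+\frac{n\tau^2}2,\qquad\|r_t\|^2\le d\rho\tau^2+32L^2(P_t+n\tau^2).$$

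*Proof.* Fix a client and drop its index. Number the auction steps of the epoch consecutively. Let $\theta^k,v^k$ be the state after step $k$, let $c^k=\theta^k-\theta^{k-1}$, and let $r^k$ be the price used in that step. Set $\pi_k=\langle|c^k|,r^k\rangle$. Then
$$\langle c^k,v^k\rangle\le\pi_k,\qquad|\langle c^k,v^l\rangle|\le\pi_k\quad\text{for all }l<k.\tag{3}$$
The first inequality follows from (2). The second holds because $c^k$ is supported on active coordinates, where every earlier displacement is below the price.

*Step 1: the conjugate.* Let $\bar v^k$ maximize $\langle\theta^k,v\rangle-\psi(v)$, with maximum value $\psi^*(\theta^k)$. Strong convexity and (2) give $\|v^k-\bar v^k\|_{D_i}\le\tau$ and
$$\psi^*(\theta^k)\le\langle\theta^k,v^k\rangle-\psi(v^k)+\tau^2/2.\tag{4}$$
By (3), it follows that
$$\psi^*(\theta^k)\le\psi^*(\theta^{k-1})+\pi_k+\tau^2/2,\qquad\psi^*(\theta^0)=0.\tag{5}$$

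*Step 2: increments over any interval.* For $l<k$, strong convexity and (3)–(5) give
$$\begin{aligned}\tfrac12\|v^l-\bar v^k\|_{D_i}^2&\le\psi^*(\theta^k)-\langle\theta^k,v^l\rangle+\psi(v^l)\\&\le\psi^*(\theta^k)-\psi^*(\theta^l)+\tau^2/2-\langle\theta^k-\theta^l,v^l\rangle\\&\le2\sum_{l<b\le k}\pi_b+(k-l+1)\tau^2/2.\end{aligned}$$
Consequently,
$$\|v^k-v^l\|_{D_i}^2\le8\sum_{l<b\le k}(\pi_b+\tau^2).\tag{6}$$

*Step 3: the running maximum.* Since $v^0=0$ and $n<2^L$, each $v^k$ is a sum of increments $\Delta_Iv$ over at most $L$ dyadic intervals $I$. By Cauchy–Schwarz, $m_j^2\le L\sum_I(\Delta_Iv_j)^2$, where the sum runs over all completed dyadic intervals. There are at most $L$ interval lengths, and intervals of equal length are disjoint. Weighting by $D_{ij}$ and applying (6) gives
$$\|m\|_{D_i}^2\le8L^2\sum_k(\pi_k+\tau^2).\tag{7}$$

*Step 4: averaging over clients.* When $p_j>0$, an auction step multiplies the remaining $o_j$ by one minus the mean acceptance fraction of the active clients. Otherwise it leaves $o_j$ unchanged. All amounts accepted in auction $s$ therefore have the sign of $o_s$, and their averages total at most $|o_s|$. Prices only increase, so the client average of $\sum_k\pi_k$ is at most $P_t$.

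The first claim now follows from (5), from $\langle\theta_i,u\rangle\le\psi_i(u)+\psi_i^*(\theta_i)$, and from $\frac1N\sum_i\psi_i(u)=E$.

For the second, the doubling rule ensures $r_j\le\max(\tau,2m_{ij})$ for **every** client $i$. Hence $\|r\|^2\le d\rho\tau^2+\frac4N\sum_i\|m_i\|_{D_i}^2$, and (7) applies. ∎

**Lemma A.4.** *If (2) holds in auction $t$ and $\|r_t\|_\infty<2^L\tau$, then the unabsorbed remainder has absolute value at most $2^{-L}|o_t|$, coordinatewise.*

*Proof.* Fix $j$. Suppose $p_j>0$ and a step fails to halve the remainder. Then more than half of the active clients have $s_{ij}<1$. By (2), these clients have $|v_{ij}|\ge r_j$, and they stay inactive until the price changes. This happens at most $\log_2N+1$ times at each price.

A step with $p_j=0$ doubles the price, and there are at most $L$ price levels. So at least $L^2-L(\log_2N+2)\ge L$ steps halve the remainder. ∎

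### A.3 The Server

**Lemma A.5.** *For $1\le t\le T$, with $h_{t+1}$ defined by the same recursion,*
$$\alpha\sum_{s\le t}\langle g_s,w_s-u\rangle\le\Big\langle\sum_{s\le t}o_s,u\Big\rangle-2P_t+\langle3|u|+7r_t,\ h_{t+1}\rangle.$$

*Proof.* Work in one coordinate. Write $h=h_{t+1}$, $r=r_t$ and $\Delta_s=\sigma_s-\sigma_{s-1}$. Let $e_s=-\alpha(g_s-g_{s-1})$, so $e_0=0$. Then
$$-\alpha g_s=o_s+h_s\Delta_s+(e_s-e_{s-1}).$$
We multiply each of the three terms by $u-w_s$ and sum over $s$.

Overflow occurs only at the boundary, so $o_s\sigma_s=|o_s|$. The first term contributes $u\sum_so_s-2\sum_s|o_s|r_s$.

The sequences $h_s$ and $h_sr_s$ are nondecreasing, and $2\sigma_s\Delta_s=\sigma_s^2-\sigma_{s-1}^2+\Delta_s^2$. Summation by parts bounds the second contribution by
$$2|u|h+rh-\sum_sh_sr_s\Delta_s^2.$$

The third contribution equals $e_t(u-w_t)+\sum_{s=2}^te_{s-1}(w_s-w_{s-1})$. We have $|e_s|\le h$ and
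$$|w_s-w_{s-1}|\le2r_s|\Delta_s|+2(r_s-r_{s-1}),\qquad2r_s|e_{s-1}\Delta_s|\le h_sr_s\Delta_s^2+r\,e_{s-1}^2/h_s.$$
Since $e_{s-1}^2=h_s^2-h_{s-1}^2$, also $\sum_se_{s-1}^2/h_s\le2h$. The third contribution is therefore at most $|u|h+6rh+\sum_sh_sr_s\Delta_s^2$. Adding the three bounds proves the lemma. ∎

Define
$$\Psi(x)=\langle\nabla f(x),x-x^*\rangle=f(x)-f^*+B_f(x^*,x),\qquad\eta=(n+d\rho+800dL^2)\tau^2\le2^{-L/2}G^2.$$

**Lemma A.6.** *If $\Psi(a)\le2^{L/4}G^2$, then the next anchor $a'$ satisfies $\mathbb E\Psi(a')\le\Psi(a)/2+\eta/4$.*

*Proof.* Let $W=2\Psi(a)+\eta$, so that $\sqrt W\le\sqrt3\,2^{5L/8}\tau$. We show by induction that the first $t$ auctions satisfy (2) and the conclusion of Lemma A.4, and that
$$A_t(f(x_t)-f^*)+\alpha\sum_{s=1}^tB_f(x^*,x_s)+P_t/4\le W.\tag{8}$$
The case $t=0$ is immediate. Assume the claim for all earlier times. We use that $f$ is 1-strongly convex and $\kappa$-smooth in $\|\cdot\|$. In particular,
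$$\|\nabla f(x)-\nabla f(y)\|_*^2\le2\kappa B_f(x,y).\tag{9}$$

*The auction succeeds.* Since $|o_t|\le|z_t|$, (8) and (9) give
$$\|o_t\|_*\le3\alpha\sqrt{2\kappa W}\le\sqrt W/(9L).$$
Every offer thus has $\|q_i\|_2\le N\sqrt{\rho W}\le2^L\tau$, and Lemma A.2 gives (2). Using $P_t\le4W+\|o_t\|_*\|r_t\|$ in Lemma A.3 yields
$$\|r_t\|^2\le160L^2W+\tfrac{32}9L\sqrt W\,\|r_t\|.$$
Therefore $\|r_t\|_\infty\le\|r_t\|\le15L\sqrt W<2^L\tau$, and Lemma A.4 applies.

*The regret is small.* We have $\|u\|_\infty^2\le\|u\|^2\le2E\le W$ and $r_s\ge\tau$. The total unabsorbed remainder thus has inner product at most $2^{-L}(\sqrt W/\tau)P_t\le P_t/4$ with $u$. By Lemma A.3,
$$\Big\langle\sum_{s\le t}o_s,u\Big\rangle\le E+\tfrac54P_t+\tfrac12n\tau^2.$$
Young's inequality and Lemma A.3 also give
$$\begin{aligned}\langle3|u|+7r_t,h_{t+1}\rangle&\le\tfrac12\|u\|^2+\frac{\|r_t\|^2}{64L^2}+800L^2\|h_{t+1}\|_*^2\\&\le E+\tfrac12P_t+(\tfrac n2+d\rho)\tau^2+800L^2\|h_{t+1}\|_*^2.\end{aligned}$$
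Let $Y=\sum_{s\le t}B_f(x_{s-1},x_s)$. By (9), $\|h_{t+1}\|_*^2\le d\tau^2+2\kappa\alpha^2Y$. Since $1600L^2\kappa\alpha^2=1$, Lemma A.5 becomes
$$\alpha\sum_{s\le t}\langle g_s,w_s-u\rangle\le2E-P_t/4+\eta+Y.\tag{10}$$

*Conversion to function values.* The averaging rule gives $\alpha(a+w_s-x_s)=A_{s-1}(x_s-x_{s-1})$. Therefore
$$\begin{aligned}\alpha\langle g_s,w_s-u\rangle={}&A_s(f(x_s)-f^*)-A_{s-1}(f(x_{s-1})-f^*)\\&+\alpha B_f(x^*,x_s)+A_{s-1}B_f(x_{s-1},x_s).\end{aligned}$$
Sum over $s$ and apply (10). Because $A_{s-1}\ge1$, the last terms absorb $Y$. Since $f(a)-f^*+2E+\eta\le W$, this proves (8).

For $t$ uniform on $\{T/2+1,\dots,T\}$, (8) bounds each of $\mathbb E[f(x_t)-f^*]$ and $\mathbb EB_f(x^*,x_t)$ by $2W/(\alpha T)\le W/8$. Their sum is $\mathbb E\Psi(a')$. ∎

**Proof of Theorem 4.1.** Let $\Psi_k$ be the value of $\Psi$ after $k$ epochs. Strong convexity gives $\Psi_0\le G^2$. Let $\Omega_k$ be the event that $\Psi_0,\dots,\Psi_{k-1}\le2^{L/4}G^2$. By Lemma A.6,
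$$\mathbb E[\Psi_k\mathbf 1_{\Omega_k}]\le2^{-k}G^2+\eta/2.$$
Markov's inequality gives
$$\Pr[\Omega_L^c]\le2L2^{-L/4},\qquad\Pr\Big[\Omega_L,\ \Psi_L>\frac{\varepsilon G^2}{2\kappa\rho}\Big]\le\frac{4\kappa\rho}\varepsilon2^{-L/2}.$$
Together with the failure probability $NdL2^{-L}$ of Lemma A.1, these sum to at most $\varepsilon$.

The accuracy claim follows from $f(\hat x)-f^*\le\Psi_L$ and $f(x_{\rm init})-f^*\ge G^2/(2\kappa\rho)$. There are $O(L\cdot T\cdot L^2)=O(\sqrt\kappa L^4)$ rounds. Lemmas A.1 and A.2 bound the local work. ∎

## Appendix B. Importance of Client-Side Adaptivity

We prove Theorem 4.3 with identical clients. Notation is local to this appendix, and $\|\cdot\|$ is Euclidean.

The instance is a chain of about $\sqrt\kappa\log(1/\varepsilon)$ blocks. Each block hides its useful coordinates among about $\sqrt\kappa$ groups of decoys, which must be identified one at a time. A public rescaling then prevents local steps from identifying more than one group per round.

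### B.1 Construction

Let $n$ be the largest multiple of 16 with $1240n^2\le\kappa$. Let $p$ be the largest integer with $2^{-14}4^{-p}>\varepsilon$, and put $M=pn/16$. Choose $\kappa_0,\varepsilon_0$ so that $n\ge16$ and $p\ge2$. Let $\omega>0$ be a sufficiently small inverse polynomial in $\kappa/\varepsilon$.

**Lemma B.1.** *There are scales $\lambda_c\in[1/\operatorname{poly}(K/\omega),1]$ and positive probabilities $\pi_c$, for $0\le c\le K+1$, such that every polynomial $q$ with $\deg q\le K$ and $q(0)=0$ satisfies*
$$\Big|\sum_c\pi_cq(\lambda_c)\Big|\le\frac\omega2\Big(\sum_c\pi_cq(\lambda_c)^2\Big)^{1/2}.$$

*Proof.* Spread mass $\omega^2/16$ equally over the $K+1$ Chebyshev nodes of $[0,1]$. Put the remaining mass at $\lambda_0=\omega^2/(64K^3)$. Let $S^2$ be the mean of $q^2$ over the nodes.

Discrete orthogonality gives $\max_{[0,1]}|q|\le\sqrt{2K+1}\,S$. Markov's polynomial inequality, $\max|q'|\le2K^2\max|q|$, then gives $|q(\lambda_0)|\le\omega^2S/16$. So the left side is at most $\omega^2S/8$, and the right side is at least that. ∎

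**Hidden directions.** For each scale index $c$ and block $\ell\le M$, take $m$ cells of $2n$ coordinates. Independently in each cell, choose uniform signs and a uniform labelling that uses each of $1,\dots,n$ once and the label $n+1$ exactly $n$ times. Let $e^c_{\ell,k}$ be the normalized signed indicator of label $k$ in these cells. Define
$$e_{\ell,k}=\sum_c\sqrt{\pi_c}\,e^c_{\ell,k},\qquad u_\ell=e_{\ell,n+1}+n^{-1/2}\sum_{k\le n}e_{\ell,k}.$$
The vector $u_\ell$ reveals the signs in its block, but no labels. Let $D_0$ be diagonal, with entry $1$ on label $n+1$ and $n^2$ elsewhere.

List the vectors in the order $u_1,e_{1,1},\dots,e_{1,n},u_2,e_{2,1},\dots,e_{M,n}$. Let $V_j$ be the span of the first $j$, and $V$ the span of all. Let $\Pi_j$ project onto $V\cap V_j^\perp$. Call $x$ *$j$-generic* if $\|\Pi_jx\|\le\omega\|x\|$.

**Objective.** Define linear functionals of $x$ by
$$\mu_{\ell,0}=0,\qquad\mu_{\ell,k}=\sqrt n\langle e_{\ell,k},x\rangle\ \ (1\le k\le n),\qquad\mu_{\ell,n+1}=\langle e_{\ell,n+1},x\rangle.$$
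Put $\delta_{\ell,k}=\mu_{\ell,k}-\mu_{\ell,k-1}$ and $a_\ell=\langle u_\ell,x\rangle$. For $b\ge0$, let
$$R_\ell=\Big(n\sum_{k\le n}(|\delta_{\ell,k}|-b)_+^2\Big)^{1/2}.$$
Let $\Phi(x,b)$ be the minimum over $y,z\in\mathbb R_+^M$ of
$$\begin{aligned}\mathcal J={}&\tfrac12\Big\|x-\sum_\ell(y_\ell e_{\ell,n+1}+z_\ell u_\ell)\Big\|^2+\frac{\|y\|^2}{2n^2}+\frac{\|z\|^2}2\\&+\sum_\ell\Big[4nb(y_\ell+z_\ell)+\tfrac12(6R_\ell-z_\ell)_+^2\Big]+\sum_{\ell\ge2}\tfrac12(\delta_{\ell-1,n+1}-a_\ell-b)_+^2 .\end{aligned}$$
We call the terms of the last sum *links*. With $\beta=2\sqrt n\,\omega$, set
$$\phi(x)=\Phi(x,\beta\|x\|)-a_1/n.$$

### B.2 Properties of the Instance

**Lemma B.2.** *The curvature of $\phi$ lies between $D_0/(8n^2)$ and $155D_0$.*

*Proof.* First fix $b$. The triangle inequality gives
$$\frac{\|x\|_{D_0}}n\le\Big\|x-\sum_\ell(y_\ell e_{\ell,n+1}+z_\ell u_\ell)\Big\|+\frac{\|y\|}n+\sqrt2\|z\|.$$
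So the first line of $\mathcal J$, minus $\|x\|_{D_0}^2/(8n^2)$, is a nonnegative quadratic form. The second line is convex in $(x,y,z)$. Hence $\Phi(\cdot,b)$ has curvature at least $D_0/(4n^2)$.

For fixed $y,z$, the term $(6R_\ell-z_\ell)_+^2$ is the squared distance from $6\sqrt n(\delta_{\ell,k})_{k\le n}$ to a convex set. Moreover,
$$36n\sum_\ell\sum_{k\le n}\delta_{\ell,k}^2\le144\|x\|_{D_0}^2,\qquad\sum_{\ell\ge2}(\delta_{\ell-1,n+1}-a_\ell)^2\le9\|x\|_{D_0}^2.$$
Thus $\mathcal J-77\|x\|_{D_0}^2$ is concave in $x$, and so is its minimum over $y,z$. The curvature of $\Phi(\cdot,b)$ is at most $154D_0$.

Now let $b$ vary. For $b,z_\ell\ge0$, the term $\frac12(6R_\ell-z_\ell)_+^2$ is the squared distance from $(\xi,z_\ell)$ to the cone $\{\|\xi_+\|\le z\}$, where $\xi=6\sqrt n(\pm\delta_{\ell,k}-b)_{k\le n}$. So $\nabla\mathcal J$ is jointly $\operatorname{poly}(n,M)$-Lipschitz. Since $\mathcal J$ is $\frac12$-strongly convex in $(y,z)$, its minimizer is Lipschitz in $(x,b)$. By the envelope theorem, $\nabla\Phi$ is $\Gamma$-Lipschitz with $\Gamma=\operatorname{poly}(n,M)$. It vanishes at the origin, because $\Phi$ is 2-homogeneous.

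The gradient of $\Phi(x,\beta\|x\|)$ is $\Phi_x+\beta\Phi_b\,x/\|x\|$. Use the inequality $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x'\|$. It shows that $\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle$ differs from the same expression for $\Phi(\cdot,\beta\|x'\|)$ by at most $7\Gamma\beta\|x-x'\|^2$. Take $\omega$ small enough that $7\Gamma\beta\le1/(8n^2)$. ∎

**Lemma B.3.** *There is a differentiable function $\phi_{j+1}$, determined by the first $j+1$ listed vectors, with $\nabla\phi_{j+1}(x)\in\mathbb Rx+V_{j+1}$ for all $x$. At every $j$-generic point, its value and gradient equal those of $\phi$.*

*Proof.* Associate $\delta_{\ell,k}$ with $e_{\ell,k}$ for $k\le n$, and $\delta_{\ell-1,n+1}-a_\ell$ with $u_\ell$ for $\ell\ge2$. The functional associated with the $t$-th listed vector is represented by a vector in $V_t$, and vanishes on $V_{t-2}$.

Define $\phi_{j+1}$ by deleting the terms whose functionals have index above $j+1$. Also fix $y_\ell=0$ unless $e_{\ell,n}\in V_{j+1}$, and fix $z_\ell=0$ unless $u_\ell\in V_{j+1}$. This gives the first claim.

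Let $x$ be $j$-generic and $b=\beta\|x\|$. The associated functionals, as well as $a_\ell$ and $\delta_{\ell,n+1}$, have norm at most $2\sqrt n$. Those vanishing on $V_j$ are therefore at most $b$ in absolute value. So the deleted terms affect neither values nor derivatives.

It remains to check that the variables fixed at zero are zero at the true minimizer. If $e_{\ell,n}\notin V_{j+1}$, then $|\delta_{\ell,n+1}|\le b$. Hence $|\mu_{\ell,k}|\le R_\ell+2nb$ for all $k$, and $|a_\ell|\le2R_\ell+4nb$. Set $y_\ell=0$ and minimize over $z_\ell$. Optimality gives
$$0\le\partial_{z_\ell}\mathcal J\le4z_\ell-a_\ell+4nb-6R_\ell,$$
so $z_\ell\ge R_\ell-2nb$. Then $\partial_{y_\ell}\mathcal J=z_\ell-\mu_{\ell,n+1}+4nb\ge0$, and $y_\ell=0$ is optimal.

If also $u_\ell\notin V_{j+1}$, then $R_\ell=0$ and $|a_\ell|\le b$, so $z_\ell=0$ is optimal. The envelope theorem finishes the proof. ∎

**Lemma B.4.** *If $j\le(p-1)n^2/16$ and $\hat x$ is $j$-generic, then $\phi(\hat x)-\phi^*>\varepsilon(\phi(0)-\phi^*)$.*

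*Proof.* Let $x^\circ$ minimize $\Phi(x,0)-a_1/n$. The function $\Phi(\cdot,0)$ is a sum of block energies $H_\ell$ and links. For any $x$,
$$(a_\ell-\delta_{\ell,n+1})^2\le4R_\ell^2,\qquad H_\ell\ge9R_\ell^2.$$
For $t\ge0$, consider the ramp that equals $t(1-i/n)_+e_{\ell+i,n+1}$ on block $\ell+i$, for $i\ge0$. It has $a_\ell=t$, and its blocks and internal links have total energy at most $t^2/n$.

From now on, evaluate all functionals at $x^\circ$. The ramp with $\ell=1$ and $t=1/2$ shows that the minimum is at most $-1/(4n)$. By homogeneity, the minimum equals $-a_1/(2n)$. So $a_1\ge1/2$.

Suppose $a_\ell>0$. Replacing blocks $\ell,\dots,M$ by the ramp of height $a_\ell$ leaves the incoming link and the linear term unchanged. By optimality, the energy of these blocks and their internal links is at most $a_\ell^2/n$. For $i\le n/16$, Cauchy–Schwarz gives
$$a_\ell-a_{\ell+i}\le\sum_{k=\ell}^{\ell+i-1}\big[(a_k-\delta_{k,n+1})+(\delta_{k,n+1}-a_{k+1})_+\big]\le2a_\ell\sqrt{i/n}\le a_\ell/2.$$
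Hence $a_\ell\ge2^{-p}a_1$ for every $\ell$.

The last $n/16$ blocks are orthogonal to $V_j$, so
$$\|\Pi_jx^\circ\|^2\ge\zeta^2:=n4^{-p}a_1^2/32.$$
Also $\|x^\circ\|^2\le8n^2\Phi(x^\circ,0)\le8na_1^2$. Genericity gives $\zeta\le(1+\omega)\|\hat x-x^\circ\|+\omega\|x^\circ\|$. For small $\omega$, this implies $\|\hat x-x^\circ\|\ge\zeta/2$.

Finally, $\|\nabla\phi(x^\circ)\|\le3\Gamma\beta\|x^\circ\|$. For small $\omega$, the minimizer $x^*$ of $\phi$ is thus within $\min(\zeta/4,a_1/2)$ of $x^\circ$. Strong convexity and homogeneity give
$$\phi(\hat x)-\phi^*\ge\frac{\zeta^2}{256n^2},\qquad\phi(0)-\phi^*=\frac{\langle u_1,x^*\rangle}{2n}\le\frac{2a_1^2}n.$$
The ratio is at least $2^{-14}4^{-p}>\varepsilon$. ∎

### B.3 Proof of Theorem 4.3

Let $\Lambda$ be diagonal, with entry $\lambda_c$ on the coordinates of scale index $c$. Give every client the same positive multiple of $\phi(\Lambda^{1/2}\,\cdot)$. By Lemma B.2, the multiple can be chosen so that Assumptions 1 and 2 hold with $\rho\le n^2/\min_c\lambda_c$. In the coordinates of $\phi$, each query of a job lies in the span of the supplied vectors and the earlier vectors $\Lambda\nabla\phi(x)$.

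Consider a modified run in which round $j+1$ is answered using $\phi_{j+1}$. The vectors supplied in that round depend only on the method's random seed and the first $j$ listed vectors. Condition on these. We show that, with high probability, all queries of the round are $j$-generic.

**The form of a query.** Fix a job, and let $S$ be the span of its supplied vectors. Let $P_c$ project onto the coordinates of scale index $c$, and define
$$\mathcal W=\bigoplus_c(P_cS+P_cV_j).$$
This space contains $S$ and $V_j$, and it is invariant under $\Lambda$. Let $v$ be a unit vector of $V_{j+1}$ orthogonal to $V_j$. By Lemma B.3 and induction on the local steps, each query has the form
$$x=w+q(\Lambda)v,\qquad w\in\mathcal W,\quad\deg q\le K,\quad q(0)=0.$$
Write $w=w_0+r$, where $w_0$ is the projection of $w$ onto $\bigoplus_cP_cV_j$.

**Concentration.** Fix a unit vector $r'\in P_cS+P_cV_j$ orthogonal to $P_cV_j$. Under the conditioning, the cells remain independent. The conditional mean of $e^c_{\ell,k}$ lies in $P_cV_j$, because it is zero, a known vector, or a multiple of the signed indicator of the block's still unlabelled coordinates.

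So $\langle e^c_{\ell,k},r'\rangle$ has mean zero. It is a sum of independent terms bounded by $\|r'_{\rm cell}\|/\sqrt m$. Hoeffding's inequality gives
$$\Pr\big[|\langle e^c_{\ell,k},r'\rangle|>s\big]\le2e^{-ms^2/2}.$$

For each $c$, apply this to an orthonormal basis of at most $K$ such vectors $r'$, with $s=\omega/\big(2\sqrt{KM(n+1)}\big)$. Take a union bound over labels, blocks, scales, jobs and rounds, treating the final output as one more job. For $m=\operatorname{poly}(\kappa,K,1/\varepsilon,\log2J)$, the following holds with probability at least $3/4$: every vector $r$ arising above has projection of norm at most $\omega\|r\|/2$ onto $\bigoplus_cP_cV$.

**Genericity.** Work on this event. The vector $w_0$ is orthogonal to both $r$ and $q(\Lambda)v$, and $q(\Lambda)v\in\bigoplus_cP_cV$. Hence
$$\|x\|^2\ge\tfrac12\big(\|r\|^2+\|q(\Lambda)v\|^2\big).$$
Each map $P_c/\sqrt{\pi_c}$ is an isometry on $V$. Therefore
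$$\Pi_jw_0=0,\qquad\Pi_jq(\Lambda)v=\Big(\sum_c\pi_cq(\lambda_c)\Big)v,\qquad\|q(\Lambda)v\|^2=\sum_c\pi_cq(\lambda_c)^2.$$
Lemma B.1 now gives
$$\|\Pi_jx\|\le\tfrac\omega2\big(\|r\|+\|q(\Lambda)v\|\big)\le\omega\|x\|.$$

By Lemma B.3, the modified run coincides with the true run on this event. The output after $R$ rounds is $R$-generic. Lemma B.4 shows that it misses the target accuracy whenever $R\le(p-1)n^2/16$, a threshold of order $\kappa\log(1/\varepsilon)$. Averaging over the signs and labels gives a fixed instance on which the method fails with probability at least $3/4$. Its dimension is $d=2nmM(K+2)$. ∎
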